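# When Smoothing Destroys the Recovered Trajectory: A Phase Transition for Sparse Orthonormal Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse orthonormal approximation (SOAP) method recovers trajectories from sparse longitudinal data by fitting orthonormal functions and free subject scores by least squares. We ask whether its roughness penalty regularizes the fit, and show that the penalty can itself cause inconsistency. With $n$ subjects, one positive component, $L$ spline knots and smoothing parameter $\gamma$, the global minimizer is governed by
$$\Theta=\frac{L}{n\gamma^{1/5}}\min(1,\gamma L^4).$$
If $\Theta\to0$, the estimate is consistent, and suitable tuning gives the optimal rate $n^{-4/5}$. If $\Theta\to\infty$, the estimate concentrates at an end of the time interval and the recovered trajectories diverge, although the unpenalized estimate with the same knots is consistent. The limiting shape is the fundamental mode of a cantilever beam, whatever the true component. Collapse becomes possible beyond $n^{5/9}$ knots. At the rate-optimal smoothing parameter it occurs beyond $n^{21/25}$ knots. Without a basis restriction, the method is inconsistent for every process, every number of components and every vanishing positive smoothing parameter. Weighting the penalty by the scores restores consistency in the one-component model.

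## 1 Introduction

Functional principal component analysis represents a sample of curves by a few common functions. When each curve is seen at only a few random times, these functions must be estimated by pooling subjects and smoothing. Yao, Müller and Wang (2005) smooth the covariance function, while James, Hastie and Sugar (2000) fit a reduced-rank spline model by maximum likelihood.

Both approaches have a developed theory. Hall, Müller and Wang (2006) identified $n^{-4/5}$ as the optimal squared error for twice differentiable eigenfunctions. Paul and Peng (2009) studied the likelihood estimator, and Yan and Yao (2026) obtained minimax rates for eigenfunctions of growing index. The closest rate results are those of He, Huang and He (2024), who treat penalized splines under losses that compare covariance matrices. In their regime with many knots, the error bound does not involve the number of knots. This agrees with the usual advice for penalized splines, which is to take enough knots and let the penalty control the fit (Ruppert, 2002; Claeskens, Krivobokova and Opsomer, 2009).

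A third approach treats the scores as parameters and uses alternating regressions (Zhang and Wei, 2015). The SOAP method of Nie, Yang and Cao (2018) is of this kind. Their consistency statements concern the unpenalized criterion over all of $L^2$. That criterion involves only finitely many function values, so it needs some restriction before it determines an estimate. The method offers two: a finite basis, and a roughness penalty on the unit-norm components.

On a common grid, this penalty gives the estimator of Rice and Silverman (1991). Huang, Shen and Buja (2008) made that connection, objected that the criterion depends on the units of measurement, and proposed multiplying the penalty by the squared norm of the scores. It is also known that low-rank least squares with missing entries may fail to attain its infimum (Gillis and Glineur, 2011). Neither observation says whether penalized SOAP is consistent.

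The objective of this article is to determine how the basis and the penalty interact in SOAP. There are three main findings. First, the penalty alone never gives consistency as it is sent to zero. Second, for one component we find the boundary between consistency and collapse, with a convergence rate on one side and the exact limiting shape on the other. The boundary is not monotone: for a given basis, both lighter and heavier smoothing can be consistent while intermediate smoothing fails. Lastly, the penalty of Huang, Shen and Buja (2008) is consistent in the same model with no upper limit on the number of knots.

Section 2 defines the estimator and describes the mechanism. Section 3 states the theorems and the supporting lemmas. Section 4 applies them to the choice of tuning parameters, and Section 5 concludes. All proofs are in the supplementary material at the end.

## 2 Penalized Sparse Orthonormal Approximation

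### 2.1 Estimating the Components

We observe
$$y_{ij}=x_i(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N,$$
with $N$ fixed. The $x_i$ are copies of a measurable process $X$ with $\mathrm E\|X\|^2<\infty$, where $\|\cdot\|$ is the norm of $L^2[0,1]$. The times are uniform on $[0,1]$. The errors are identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. All curves, times and errors are independent. The eigenfunctions of $\mathrm E\{X(s)X(t)\}$ are called the functional empirical components (FECs).

Write $(T,y)$ for one subject's data, with $T=(t_1,\dots,t_N)$. Let $P_n$ denote the average over subjects and $P$ the corresponding expectation. For $f=(f_1,\dots,f_M)$, let $f_T$ be the $N\times M$ matrix $[f_m(t_j)]$. Let $\Pi(x)$ be the orthogonal projection onto the column space of $x$. Minimizing the sum of squares over the scores leaves
$$R_n(f)=P_n\,\ell(f_T,y),\qquad \ell(x,y)=N^{-1}y^\top\{I-\Pi(x)\}y .$$

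Let $S_L$ be the space of cubic splines on $L$ equal cells of $[0,1]$, and let $S_\infty$ be the Sobolev space $H^2[0,1]$. Put $J(f)=\int (f'')^2$. The penalized criterion of Nie, Yang and Cao (2018, Section 3.4), with a common smoothing parameter, is
$$F_n(\psi)=R_n(\psi)+\gamma\sum_{m=1}^M J(\psi_m),\qquad \psi_m\in S_L,\quad \langle\psi_m,\psi_k\rangle=\delta_{mk}. \tag{1}$$
The infimum need not be attained. We therefore call any feasible $\hat\psi$ with $F_n(\hat\psi)\le\inf F_n+\gamma$ a *SOAP estimate*. Our results hold for every such choice, including exact minimizers. Both $L$ and $\gamma$ depend on $n$.

### 2.2 Evading the Penalty

The following heuristic explains the results. Take $M=1$, and let $f$ be a rough function that fits the data well. Let $s$ be a unit-norm bump of width $h$, and consider $s+\varepsilon f$ with $\varepsilon$ very small.

A subject with no visit under the bump is fitted exactly as well as by $f$, because its score absorbs $\varepsilon$. The penalty, however, sees only $s$. Thus any amount of roughness can be hidden at a cost of order $h+\gamma h^{-4}$, which is of order $\gamma^{1/5}$ at the best width.

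Without a bump, the estimate has two options. It can give up fitting the noise, at a cost of order $L/n$. Alternatively, it can pay for the roughness of the fitted noise, at a cost of order $\gamma L^5/n$. The ratio of the cheaper option to the cost of the bump is
$$\Theta=\min\Big(\frac{L}{n\gamma^{1/5}},\ \frac{\gamma^{4/5}L^5}{n}\Big),$$
with $\Theta=0$ when $\gamma=0$.

## 3 Theoretical Results

Theorem 1 treats a very rich basis and an arbitrary process. Theorems 2 and 3 describe the two sides of the transition. Theorem 4 treats the modified penalty.

**Theorem 1.** *Let $N>M$ and $0<\gamma\to0$. Suppose that $L=\infty$ or $L/n\to\infty$. Then, for any fixed orthonormal functions $\phi_1,\dots,\phi_M$,*
$$\det\big[\langle\hat\psi_m,\phi_k\rangle\big]_{m,k\le M}\to0\quad\text{in probability}.$$
*In particular, the largest principal angle between the estimated and the true span of the first $M$ FECs tends to $\pi/2$.*

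For the remaining results we take $M=1$ and a correctly specified model, so that no failure can be attributed to omitted components.

**(A)** $N\ge2$ and $X=\alpha\phi$, where $\phi\in C^2[0,1]$ is strictly positive and $\|\phi\|=1$. The score $\alpha$ is sub-Gaussian, not necessarily centered, with $\lambda=\mathrm E\alpha^2>0$. The errors are Gaussian.

**(B)** $L\to\infty$, and $L\le n^{1-\nu}$ for some fixed $\nu>0$.

**Theorem 2.** *Assume (A) and (B). If $0\le\gamma\to0$ and $\Theta\to0$, then $\min_\pm\|\hat\psi\pm\phi\|\to0$ in probability. If also $\gamma\ge\max(L^{-4},n^{-2})$, then*
$$\min_\pm\|\hat\psi\pm\phi\|^2=O_P\big(\gamma+n^{-1}\gamma^{-1/4}\big).$$

To describe the other side, define
$$\mu=\min\Big\{\int_0^1(v'')^2:\ \int_0^1v^2=1,\ v(1)=v'(1)=0\Big\}.$$
This is the classical eigenvalue problem for a beam clamped at one end and free at the other. Its value is $\mu=\kappa^4$, where $\kappa\approx1.875$ is the least positive root of $\cos\kappa\cosh\kappa=-1$. The minimizer is unique up to sign. With $z=\kappa(1-t)$, it is
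$$\omega(t)=\cosh z-\cos z-\frac{\cosh\kappa+\cos\kappa}{\sinh\kappa+\sin\kappa}(\sinh z-\sin z),$$
and $\omega(0)=2$. Extend $\omega$ by zero to $t>1$, and put $\omega_h(t)=h^{-1/2}\omega(t/h)$.

**Theorem 3.** *Assume (A) and (B), and let $\Theta\to\infty$. Then*
$$h=\Big\{\frac{4\mu\gamma}{(N-1)\lambda}\Big\}^{1/5}\to0,$$
*and*
$$\min_\pm\ \min\big\{\|\hat\psi\pm\omega_h\|,\ \|\hat\psi\pm\omega_h(1-\cdot)\|\big\}\to0\quad\text{in probability}.$$
*In particular, $\langle\hat\psi,\phi\rangle\to0$. For an independent new subject with curve $x$ and data $(T,y)$, the recovered trajectory $\hat x=(\hat\psi_T^\top y/|\hat\psi_T|^2)\hat\psi$ satisfies $\|\hat x-x\|\to\infty$ in probability.*

Theorem 2 includes $\gamma=0$. Hence, whenever Theorem 3 applies, deleting the penalty restores consistency.

The sparse version of the criterion of Huang, Shen and Buja (2008) is
$$F_n^*(\psi)=P_n\min_{a\in\mathbb R}\big\{N^{-1}|y-a\psi_T|^2+\gamma a^2J(\psi)\big\}. \tag{2}$$

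**Theorem 4.** *Assume (A). Let $L\le\infty$ and $\max(L^{-4},n^{-1})\le\gamma\to0$. If $\hat\psi\in S_L$ has unit norm and minimizes (2) over such functions to within $\gamma$, then $\min_\pm\|\hat\psi\pm\phi\|\to0$ in probability.*

Five lemmas support Theorems 2–4. Their main content is that $R_n$ behaves like a *truncated* squared distance, uniformly over splines of any height.

Throughout, $c$ and $C$ are positive constants depending only on the model and $\nu$. "With high probability" means with probability tending to one. Put $\delta_0=\frac12\min\phi$, and define
$$D(u)=\int_0^1\min(1,u^2),\qquad d_p(f)=\inf_{b\ne0}D(bf-p),\qquad Q_p(f)=\lambda\,\mathrm E\,\ell(f_T,p_T).$$
The last expectation is over $T$ only. Note that $D^{1/2}$ is subadditive.

Let $B_1,\dots,B_{L+3}$ be the uniform cubic B-splines restricted to $[0,1]$. For $u=\sum u_kB_k$, let $u^\circ$ be the spline obtained by clipping each coefficient to $[-1,1]$.

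**Lemma 1.** *Assume (A).*

*(a) If $\|p-\phi\|_\infty\le\delta_0$, then $c\,d_p(f)\le Q_p(f)\le C\,d_p(f)$ for every measurable $f$. The infimum defining $d_p(f)$ is attained when $d_p(f)<\delta_0^2$.*

*(b) If $u\in H^2[0,1]$ and $D(u)\le1/4$, then $\|u\|^2\le CD(u)+CD(u)^4J(u)$.*

**Lemma 2.** *Assume (A) and (B). There is a sequence $\varepsilon_n\to0$ such that the following hold with high probability. First, $|(P_n-P)\ell(f_T,y)|\le\varepsilon_n$ for all $f\in S_L$. Second, for all $p,u\in S_L$ with $\delta=\|p-\phi\|_\infty\le\delta_0$,*
$$\big|R_n(p+u)-R_n(p)-R_n'(p)u^\circ-Q_p(p+u)\big|\le C\{\delta+\varepsilon_n+D(u)^{1/2}\}D(u). \tag{3}$$

**Lemma 3.** *Assume (A) and (B). With high probability there is $\tilde\psi\in S_L$ with $R_n'(\tilde\psi)=0$ on $S_L$,*
$$\|\tilde\psi-\phi\|_\infty=o(1),\qquad \|\tilde\psi-\phi\|^2\le C(L/n+L^{-4}),$$
*and*
$$c\,d_{\tilde\psi}(f)\le R_n(f)-R_n(\tilde\psi)\le C\,d_{\tilde\psi}(f)\quad\text{for all }f\in S_L. \tag{4}$$

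**Lemma 4.** *Assume (A), (B) and $L^5/n\to\infty$. With high probability,*
$$D(f-\tilde\psi)+L^{-4}J(f)\ge cL/n\quad\text{for all }f\in S_L.$$

**Lemma 5.** *Let $\beta>0$ and $e_*=\min_{\eta>0}(\beta\eta+\mu\eta^{-4})$, which is attained at $\eta_*=(4\mu/\beta)^{1/5}$. Let $l_n\to\infty$, and let $v_n\in H^2[0,l_n]$ satisfy $\int v_n^2=1$. Suppose there are measurable sets $A_n$ such that $v_n1_{A_n^c}\to0$ uniformly and in $L^2$, and*
$$\beta|A_n|+\int (v_n'')^2\le e_*+o(1).$$
*Then the $L^2$ distance from $v_n$ to $\{\pm\omega_{\eta_*},\ \pm\omega_{\eta_*}(l_n-\cdot)\}$ tends to zero.*

## 4 Application: Selecting the Knots and the Smoothing Parameter

Assume (A), and take $L\asymp n^a$ and $\gamma\asymp n^{-r}$, with $0<a<1$ and $r>0$. By Theorem 3, the estimate collapses when
$$5(1-a)<r<\frac{25a-5}{4}.$$
By Theorem 2, it is consistent when either inequality is strictly reversed. Table 1 gives examples.

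*Table 1: Smoothing exponents that cause collapse.*

| Knot exponent $a$ | Collapse occurs for |
|---|---|
| below $5/9$ | no $r$ |
| $2/3$ | $5/3<r<35/12$ |
| $4/5$ | $1<r<15/4$ |
| $9/10$ | $1/2<r<35/8$ |

The maximum of $\Theta$ over $\gamma$ is $L^{9/5}/n$. Hence, under (B), every vanishing smoothing parameter is consistent if $L=o(n^{5/9})$, while some collapse if $L/n^{5/9}\to\infty$. The events used to prove consistency do not depend on $\gamma$. The first statement therefore also covers any data-driven $\gamma$ that tends to zero in probability.

For the conventional choice $\gamma=n^{-4/5}$, the squared error is $O_P(n^{-4/5})$ throughout the range $n^{1/5}\le L=o(n^{21/25})$. If $L/n^{21/25}\to\infty$ and (B) holds, the same choice gives an estimate asymptotically orthogonal to the truth.

## 5 Conclusions

Free scores and a unit-norm constraint allow SOAP to hide a rough fit behind a smooth spike that few subjects observe. The number of knots therefore matters even when the penalty appears to determine the amount of smoothing. In the one-component model, the failure is avoided by using $o(n^{5/9})$ knots or by using criterion (2).

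The results have three limits. They are asymptotic and concern global minimization, so they do not say that the alternating algorithm reaches the spike from a given starting value. The phase diagram is proved for one positive component, and only Theorem 1 covers general $M$ and general processes. Finally, we have not treated the critical case $\Theta\asymp1$, or values of $L$ between the ranges of (B) and Theorem 1.

## Supplementary Material: Proofs

### S.1 Tools

We use four published results.

**(T1)** A ball of radius $r$ in $H^2[0,1]$ has sup-norm $\varepsilon$-entropy at most $C(r/\varepsilon)^{1/2}$ (Birman and Solomjak, 1967).

**(T2)** Consider a function class with $k$ real parameters. Suppose its subgraphs are described by a Boolean formula in boundedly many polynomial inequalities of bounded degree. Then its VC index is $O(k)$ (Goldberg and Jerrum, 1995). If $\bar w$ is an envelope and $q\ge2$, it follows that
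$$\mathrm E\sup_w|(P_n-P)w|^q\le C_q(k/n)^{q/2}\,\mathrm E(P_n\bar w^2)^{q/2}$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a general class, the same bound holds with $k^{1/2}$ replaced by the uniform entropy integral.

**(T3)** Let $Z$ be a random matrix of dimensions $O(n)$, with $\|Z\|\le B$ and $\|\mathrm EZZ^\top\|,\|\mathrm EZ^\top Z\|\le V$. With high probability,
$$\|(P_n-P)Z\|\le C\{(V\log n/n)^{1/2}+B\log n/n\}$$
(Tropp, 2012, Theorem 1.6).

**(T4)** If a symmetric matrix has fixed bandwidth and spectrum in $[c,C]$, the entries of its inverse decay geometrically away from the diagonal, uniformly in the dimension (Demko, Moss and Smith, 1984).

We also need some facts about splines. The B-splines are nonnegative and sum to one. On each cell, the four active B-splines form a rescaled copy of one fixed basis of the cubics. Hence, for $v\in S_L$ and any weight $a(t)\in[c,C]$,
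$$\|v\|_\infty^2\le CL\|v\|^2,\qquad J(v)\le CL^4\|v\|^2,\qquad \|v\|_\infty\le CL\max_k\Big|\int avB_k\Big|. \tag{5}$$
The last bound is (T4) applied to the matrix $[L\int aB_jB_k]$. Taking $a=1$ shows that the $L^2$ projection onto $S_L$ is bounded in the sup norm.

For $u\in S_L$, define the step function $\bar u$ on each cell as $\min(1,\max|u_k|)$, where the maximum is over the active coefficients. A cubic exceeds a fixed fraction of its maximum modulus on half of the cell. It follows that
$$|u^\circ|\le\bar u,\qquad u^\circ=u\ \text{ where }\bar u<1,\qquad \|\bar u\|^2\le CD(u). \tag{6}$$
A *block* is a union of consecutive cells. It is *good* for $u$ if $\bar u<1$ throughout it, and *bad* otherwise.

Finally, let $\phi_L$ be the complete cubic spline interpolant of $\phi$, with $\phi_\infty=\phi$. Then $\|\phi_L-\phi\|_\infty\le CL^{-2}$ and $J(\phi_L)\le C$.

### S.2 Proof of Theorem 1

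An interval of length $\eta$ that contains sufficiently many cells supports orthonormal $s_1,\dots,s_M\in S_L$ with $J(s_m)\le C\eta^{-4}$. For example, take disjointly supported B-splines on a coarser grid.

Given any $f_1,\dots,f_M\in S_L$, orthonormalize the functions $s_m+\varepsilon f_m$. The result tends to $(s_m)$ in $H^2$ as $\varepsilon\downarrow0$. For a subject with no time in the interval, it has the same column space as $f_T$. We use this construction twice.

*The roughness is $o(n^4)$.* With high probability, some interval of length $\eta_n=\log n/(2nN)$ contains no observation time. The construction then gives
$$\inf F_n\le\inf_fR_n(f)+C\gamma\eta_n^{-4}.$$
Since $R_n(\hat\psi)\ge\inf_f R_n(f)$ and $\gamma>0$, we obtain $\sum_mJ(\hat\psi_m)\le C\eta_n^{-4}$.

*The loss tends to zero.* Use the interval $[0,\eta]$ with $\eta$ fixed. Call a time isolated if it is farther than $4/L$ from every other time. Choose $f_1\in S_L$ to interpolate the data at all isolated times.

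A subject is fitted exactly unless one of its times is in $[0,\eta]$ or is not isolated. This event has probability $O(\eta+n/L)$, and on it the loss is at most the integrable variable $|y|^2$. Letting $n\to\infty$ and then $\eta\to0$ gives $\inf F_n\to0$ in probability. Hence $R_n(\hat\psi)\to0$ in probability.

*These two facts force degeneracy.* Put $\chi(x)=\min\{1,s_{\min}(x)\}$, where $s_{\min}$ is the $M$th singular value. For full-rank $x$ and $x'$, we have $\|\Pi(x)-\Pi(x')\|\le\|x-x'\|/s_{\min}(x)$. Therefore $\chi(x)\{I-\Pi(x)\}$ is bounded and globally Lipschitz.

By (T1), the orthonormal tuples with roughness at most $C\eta_n^{-4}$ have sup-norm $\varepsilon$-entropy $O(\eta_n^{-1}\varepsilon^{-1/2})=o(n)$. Truncate $|y|$ at a large constant, and apply Hoeffding's inequality on an $\varepsilon$-net. This shows that $(P_n-P)\chi(\psi_T)\ell(\psi_T,y)\to0$ in probability, uniformly over these tuples. Moreover,
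$$P_n\chi(\psi_T)\ell(\psi_T,y)\le R_n(\psi),\qquad P\chi(\psi_T)\ell(\psi_T,y)\ge\sigma^2\frac{N-M}{N}\,\mathrm E\chi(\psi_T).$$
Thus $\int\chi(\hat\psi_T)\,dT\to0$ in probability.

Now $|\det[\hat\psi_m(t_j)]_{j,m\le M}|\le s_{\min}(\hat\psi_T)\|\hat\psi_T\|^{M-1}$ and $\int\|\hat\psi_T\|^2dT\le NM$. So this determinant tends to zero in measure on $[0,1]^M$. Its squared $L^2$ norm equals $M!$, so it also tends to zero weakly. The theorem follows from Andréief's identity,
$$M!\det[\langle\hat\psi_m,\phi_k\rangle]=\int_{[0,1]^M}\det[\hat\psi_m(t_j)]\det[\phi_k(t_j)]\,dt_1\cdots dt_M.\qquad\square$$

### S.3 Proof of Lemma 1

(a) Taking the score equal to $0$ or $b$ gives
$$N\ell(f_T,p_T)\le\min(|p_T|^2,\ |bf_T-p_T|^2),$$
which proves the upper bound.

For the lower bound, put $r=f/p$ and keep only two observations. Then
$$N\ell(f_T,p_T)\ge\delta_0^2\min_a\big[\{1-ar(t_1)\}^2+\{1-ar(t_2)\}^2\big].$$
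Choose $t_2$ so that the integral of this minimum over $t_1$ is at most $CQ_p(f)$. If $r(t_2)=0$, the minimum is at least one, and so $Q_p(f)\ge c\ge c\,d_p(f)$. Otherwise, with $z=r(t_1)/r(t_2)$, the minimum equals
$$\frac{(z-1)^2}{z^2+1}\ge c\min\{1,(z-1)^2\}.$$
Taking $b=1/r(t_2)$ gives the bound.

The map $b\mapsto D(bf-p)$ is continuous, and its limits at $0$ and $\pm\infty$ are at least $\delta_0^2$. This proves attainment.

(b) We may assume $D(u)>0$. Partition $[0,1]$ into intervals $I$ with lengths between $2D(u)$ and $4D(u)$. The set $I_0=I\cap\{|u|\le1\}$ fills at least half of $I$. Hence $\int_Il^2\le C\int_{I_0}l^2$ for every linear function $l$. Taking $l$ to be a first-order Taylor polynomial of $u$ gives
$$\int_Iu^2\le C\int_{I_0}u^2+C|I|^4\int_I(u'')^2.$$
Sum over $I$. $\square$

### S.4 Proof of Lemma 2

The first assertion follows from (T2) with $k=L+3$ and envelope $|y|^2$. We prove (3) in three steps.

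*Step 1: A bilinear bound.* Fix a function $w(T,y)$ with $|w|\le C|y|^2$, and fix indices $j,k$, possibly equal. With high probability,
$$|(P_n-P)\,w\,v_1(t_j)v_2(t_k)|\le n^{-\nu/3}\|v_1\|\|v_2\| \tag{7}$$
for all piecewise cubics $v_1,v_2$ on the $L$ cells, continuous or not.

To see this, let $\mathbf b(t)$ be the vector of an orthonormal basis of this space, so that $|\mathbf b(t)|^2\le CL$. Apply (T3) to
$$Z=w\,\mathbf b(t_j)\mathbf b(t_k)^\top1\{|y|\le\log n\},$$
with $B=CL\log^2n$ and $V=CL$. By (A), the truncation affects no subject with high probability, and it changes the mean by $o(1/n)$. We use (7) for only finitely many $w$.

*Step 2: A deterministic expansion.* Write $x_j=u(t_j)$, $x_j^\circ=u^\circ(t_j)$ and $m_j=\bar u(t_j)$. Let $\mathbf e_j$ be the coordinate vectors. For $z\in[\delta_0,C]^N$, define
$$\Omega_j(z)=\Pi(z+x_j\mathbf e_j)-\Pi(z)-x_j^\circ\partial_j\Pi(z),\qquad \Omega(z)=\sum_j\Omega_j(z)+\sum_{j<k}x_j^\circ x_k^\circ\partial_{jk}\Pi(z).$$
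The derivatives of $\Pi$ up to order three are bounded on $\{|z|\ge\delta_0/2\}$. Since $N\ge2$, the whole line $z+\mathbb R\mathbf e_j$ lies in this region. Use Taylor's formula when $m_j<1$, and boundedness of $\Pi$ and its derivatives when $m_j=1$. This gives
$$\|\Omega_j(z)\|\le Cm_j^2,\qquad \|\Omega(z)-\Omega(z')\|\le C|z-z'|\sum_jm_j^2 . \tag{8}$$

We claim that
$$\Big\|\Pi(z+x)-\Pi(z)-\sum_jx_j^\circ\partial_j\Pi(z)-\Omega(z)\Big\|\le C\sum_{j\ne k}m_j^2m_k. \tag{9}$$
Order the indices so that $m_1\ge m_2\ge\cdots$. If $m_2\ge\delta_0/2$, the left side is bounded and the sum on the right is bounded below, so (9) holds.

Otherwise $x_k=x_k^\circ$ for $k\ge2$. Put $x'=x-x_1\mathbf e_1$. Taylor's formula gives
$$\Pi(z+x')-\Pi(z)=\sum_{k\ge2}\{\Pi(z+x_k\mathbf e_k)-\Pi(z)\}+\sum_{2\le j<k}x_jx_k\partial_{jk}\Pi(z)+O(m_2^3).$$
In addition,
$$\Pi(z+x)-\Pi(z+x_1\mathbf e_1)-\Pi(z+x')+\Pi(z)=x_1^\circ\sum_{k\ge2}x_k\partial_{1k}\Pi(z)+O(m_1^2m_2).$$
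For $m_1<1$, this follows by writing the mixed difference as a double integral of second derivatives. For $m_1=1$, both the mixed difference and the displayed sum are $O(m_2)$. Adding the two expansions proves (9).

Put
$$W_u(T,y)=-N^{-1}y^\top\Omega(\phi_T)y,\qquad r_u=\delta\sum_jm_j^2+\sum_{j\ne k}m_j^2m_k.$$
By (8) and (9), for every $y$,
$$\ell(p_T+u_T,y)-\ell(p_T,y)-\nabla\ell(p_T,y)^\top u_T^\circ=W_u(T,y)+O(|y|^2r_u). \tag{10}$$

*Step 3: Averaging.* Apply (7) to the step functions $\bar u$ and $\bar u^2$. By (6), both $P_n|y|^2r_u$ and $\mathrm Er_u$ are bounded by the right side of (3). Also by (7), the bilinear part of $W_u$ contributes $o(1)D(u)$ to $(P_n-P)W_u$.

For the remaining part, fix $j$ and a cell $I$. Consider the functions
$$1\{t_j\in I\}\ y^\top\Omega_j(\phi_T)y/m_j^2,$$
indexed by the four active coefficients of $u$, not all zero. They satisfy the hypothesis of (T2) with $k=4$. By (8), they have envelope $\bar w=C|y|^21\{t_j\in I\}$.

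Since $n\ge L$, Rosenthal's inequality gives $\mathrm E(P_n\bar w^2)^{q/2}\le C_qL^{-q/2}$. The largest deviation over all cells and coefficients is therefore
$$O_P\{L^{1/q}(nL)^{-1/2}\}=o_P(1/L),$$
by (B), once $q$ is large enough. Multiply by the value of $\bar u^2$ on $I$ and sum over cells. We obtain $|(P_n-P)W_u|\le o_P(1)D(u)$, uniformly in $u$.

It remains to compute $PW_u$. Since $\operatorname{tr}\Pi=1$ away from zero, we have $\operatorname{tr}\Omega=0$, and the measurement errors contribute nothing. Thus
$$PW_u=\lambda\,\mathrm EW_u(T,\phi_T)=\lambda\,\mathrm EW_u(T,p_T)+O(\delta D(u)).$$
Finally, set $y=p_T$ in (10). Both $\ell(p_T,p_T)$ and $\nabla\ell(p_T,p_T)$ vanish, so
$$\lambda\,\mathrm EW_u(T,p_T)=Q_p(p+u)+O(\mathrm Er_u).$$
This proves (3). $\square$

### S.5 Proof of Lemma 3

*Step 1: Gradient and Hessian.* For continuous $f$ with $\|f-\phi\|_\infty\le\delta_0$, consider
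$$R_n(f)+\tfrac12(\langle f,\phi\rangle-1)^2.$$
Let $G(f)\in S_L$ and $H(f):S_L\to S_L$ represent its first and second derivatives in directions from $S_L$, with respect to the $L^2$ inner product.

By (7), we have $P_n|y|^2|v_T|^2\le C\|v\|^2$ for $v\in S_L$, and $P_n|y|^21\{t_j\in I\}\le C/L$ for every cell $I$. Combining these bounds with (5) gives two facts:

- $G$ is Lipschitz in the sup norm.
- In both the $L^2$ and the sup operator norms, $H(f)$ is bounded and $\|H(f)-H(f')\|\le C\|f-f'\|_\infty$.

Put $g=G(\phi)$, $H=H(\phi)$ and $\bar H=\mathrm EH$. Direct differentiation gives
$$\nabla\ell(\phi_T,y)=-\frac2N\,\frac{\phi_T^\top y}{|\phi_T|^2}\,\{I-\Pi(\phi_T)\}\epsilon .$$
Given $T$, the scalar factor is independent of the residual vector. Each coordinate therefore has conditional mean zero and conditional variance in $[c,C]$. Applying (7) to $B_k$ and the indicator of its support, and then (5), gives
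$$\|g\|_\infty\le Cn^{-\nu/3}. \tag{11}$$

Next,
$$\langle\bar Hv,v\rangle=\frac{2\lambda}N\,\mathrm E\,v_T^\top\{I-\Pi(\phi_T)\}v_T+\langle v,\phi\rangle^2.$$
The first term is at least
$$c\,\mathrm E\{(v/\phi)(t_1)-(v/\phi)(t_2)\}^2\ge c\min_a\|v-a\phi\|^2.$$
Hence the spectrum of $\bar H$ lies in $[c,C]$. By (7), the same holds for $H$.

*Step 2: The inverse Hessian is bounded in the sup norm.* Write $H=H_0+H_1+H_2$, as follows.

- $H_0$ is multiplication by $a(t)=2\lambda\,\mathrm E\{1-\phi(t_1)^2/|\phi_T|^2\mid t_1=t\}\in[c,C]$, followed by projection onto $S_L$. By (5), its inverse is bounded in both norms.
- $H_1=\bar H-H_0$ is a projected integral operator with bounded kernel. Hence $\|H_1v\|_\infty\le C\|v\|$.
- $H_2=H-\bar H$ is bounded in the sup norm. By (7), its $L^2$ operator norm is at most $Cn^{-\nu/3}$.

Suppose $Hv=z$. Then $\|v\|\le C\|z\|_\infty$, and $v=v_0+Uv$ with
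$$v_0=H_0^{-1}(z-H_1v),\qquad U=-H_0^{-1}H_2.$$
Iterating gives $v=\sum_{i<q}U^iv_0+U^qv$. By (5),
$$\|v\|_\infty\le C_q\|z\|_\infty+CL^{1/2}(Cn^{-\nu/3})^q\|v\|.$$
A fixed integer $q>3/(2\nu)$ yields $\|v\|_\infty\le C\|z\|_\infty$.

*Step 3: The critical point.* The map $f\mapsto f-H^{-1}G(f)$ has Lipschitz constant at most $1/2$ on a sup-norm ball in $S_L$ of small fixed radius about $\phi_L$. It moves $\phi_L$ by $O(n^{-\nu/3}+L^{-2})$. It therefore has a fixed point $\tilde\psi$ with $\|\tilde\psi-\phi\|_\infty=o(1)$.

Scale invariance gives $R_n'(\tilde\psi)\tilde\psi=0$. Hence
$$0=\langle G(\tilde\psi),\tilde\psi\rangle=(\langle\tilde\psi,\phi\rangle-1)\langle\tilde\psi,\phi\rangle.$$
So $\langle\tilde\psi,\phi\rangle=1$, and $R_n'(\tilde\psi)=0$ on $S_L$. Integrating the Hessian from $\phi_L$ to $\tilde\psi$ gives
$$\|\tilde\psi-\phi+\bar H^{-1}g\|\le o(1)\|g\|+CL^{-2}. \tag{12}$$

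*Step 4: The size of $g$.* Let $\mathcal K$ be the reproducing kernel of $S_L$ in $L^2$. Then $\mathcal K(t,t)\asymp L$ and $\iint\mathcal K^2=L+3$. The function $g$ is the average of $n$ independent centered copies of
$$g_1=\sum_j\partial_j\ell(\phi_T,y)\,\mathcal K(t_j,\cdot).$$
The covariance operator $\Sigma$ of $g_1$ has norm at most $C$, and $\mathrm E\|g_1\|^4\le CL^2$.

In $\mathrm E\|g_1\|^2$, the diagonal terms are of exact order $L$ and the cross terms are $O(L^{1/2})$. Thus $\operatorname{tr}\Sigma\asymp L$. For any deterministic operator $V$ of bounded norm,
$$\operatorname{Var}\|Vg\|^2\le C(L^2/n^3+L/n^2).$$
Consequently,
$$\|Vg\|^2=n^{-1}\operatorname{tr}(V\Sigma V^*)+o_P(L/n). \tag{13}$$
Together with (12), this proves the stated $L^2$ bound.

*Step 5: Proof of (4).* Take $d_0>0$ small. If $d_{\tilde\psi}(f)\le d_0$, rescale $f$ to attain this distance. Then apply (3) with $p=\tilde\psi$, together with Lemma 1(a).

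If $d_{\tilde\psi}(f)>d_0$, use
$$P\ell(f_T,y)\ge Q_\phi(f)+\sigma^2(N-1)/N,$$
with equality for nowhere vanishing $f$. We also have $\sup_f|Q_\phi(f)-Q_{\tilde\psi}(f)|=o(1)$. The first part of Lemma 2 now gives
$$R_n(f)-R_n(\tilde\psi)\ge Q_{\tilde\psi}(f)-o(1)\ge c\,d_{\tilde\psi}(f).$$
The upper bound in this case follows from $R_n\le P_n|y|^2\le C$. $\square$

### S.6 Proof of Lemma 4

Partition $[0,1]$ into blocks of between $q$ and $2q$ cells. Let $\Lambda$ be the $L^2$ projection onto functions that are linear on each block. Its rank is at most $2L/q$. By (13),
$$\|(I-\Lambda)\bar H^{-1}g\|^2\ge\{c-C/q-o_P(1)\}L/n.$$
Fix $q$ large, and put $z=\tilde\psi-\phi$. Since $L^{-4}=o(L/n)$, (12) shows that $\|(I-\Lambda)z\|^2\ge cL/n$ with high probability.

Given $f\in S_L$, put $u=f-\tilde\psi$. By (6), the bad blocks have total length at most $CD(u)$. Since $z$ is bounded, they contribute at most $CD(u)$ to $\|(I-\Lambda)z\|^2$.

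On the good blocks, $|u|\le1$ and $z=(f-\phi)-u$. By Taylor's formula, these blocks contribute at most $CL^{-4}J(f-\phi)+2D(u)$. Therefore
$$cL/n\le C\{D(u)+L^{-4}J(f)+L^{-4}\},$$
and the last term can be absorbed into the left side. $\square$

### S.7 Proof of Lemma 5

We use the concentration-compactness method of Lions (1984). It suffices to show that every subsequence has a further subsequence with the stated property.

Cut $[0,l_n]$ into intervals with lengths in $[1,2]$. List them as $I_{n1},I_{n2},\dots$ in decreasing order of $\sup|v_n|$. The Sobolev inequality gives $\sum_k\sup_{I_{nk}}v_n^2\le C$. Hence $v_n^2\le C/k$ outside the first $k$ intervals, and the integral of $v_n^2$ there is at most
$$C|A_n|/k+o(1). \tag{14}$$

Pass to a subsequence along which the distances between any two listed intervals, and from each interval to the two ends, converge in $[0,\infty]$. Indices at finite limiting distance form a cluster. For each cluster, place the origin at an end of the domain if one is at finite distance, and at its first interval otherwise.

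By a diagonal argument, the shifted functions converge for every cluster, locally uniformly and weakly in $H^2_{\rm loc}$. Each limit $v$ is defined on a line or a half-line. Distinct clusters drift apart, so (14) gives $\sum_v\int v^2=1$. Every point with $v\ne0$ eventually lies in the shifted $A_n$. Fatou's lemma and weak lower semicontinuity therefore give
$$\sum_v\Big\{\beta|\{v\ne0\}|+\int(v'')^2\Big\}\le e_*. \tag{15}$$

Split each $v$ along the components of the relatively open set $\{(v,v')\ne(0,0)\}$. This set differs from $\{v\ne0\}$ by a countable set. Each piece has finite length $\eta$, and $v=v'=0$ at one or both of its ends. If $\theta$ is the integral of $v^2$ over the piece, its contribution to (15) is at least
$$\beta\eta+\mu\theta\eta^{-4}\ge e_*\theta^{1/5}.$$
Thus $\sum\theta=1$ and $\sum\theta^{1/5}\le1$, so there is exactly one piece.

Equality forces this piece to have length $\eta_*$ and shape $\pm\omega_{\eta_*}$, possibly reflected. Since $\omega(0)\ne0$ and $v$ is continuous, its free end must be the end of a half-line. The piece carries all the mass, so the convergence is strong in $L^2$. $\square$

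### S.8 Proof of Theorem 2

We work on the events of Lemmas 2 and 3.

*Consistency.* If $\gamma=0$, then (4) and Lemma 1(a) give $\hat\psi=\pm\tilde\psi/\|\tilde\psi\|$. So let $\gamma>0$, and put $e=\gamma^{1/5}\Theta+\gamma$. Then $e\to0$ and $e^5/\gamma\to0$.

Take $p=\phi_L$ if $\gamma L^4\ge1$, and $p=\tilde\psi$ otherwise. In both cases, Lemma 3 and (5) give
$$D(p-\tilde\psi)+\gamma J(p)\le Ce.$$
Comparing $\hat\psi$ with $p/\|p\|$ and using (4), we get $d_{\tilde\psi}(\hat\psi)+\gamma J(\hat\psi)\le Ce$. Hence $d_p(\hat\psi)\le Ce$.

Let $b$ attain $d_p(\hat\psi)$, and put $u=b\hat\psi-p$. By Lemma 1(b),
$$\|u\|^2\le Ce+C(1+b^2)e^5/\gamma=o(1+b^2).$$
Since $\big||b|-\|p\|\big|\le\|u\|$, it follows that $|b|\to1$ and $\|u\|\to0$. This proves consistency.

*Rate.* Now $p=\phi_L$. Put $\mathcal E=D(u)+\gamma J(u)$. By (3) and Lemma 1(a),
$$R_n(\hat\psi)-R_n(\phi_L)\ge R_n'(\phi_L)u^\circ+cD(u).$$
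We also have $F_n(\hat\psi)\le R_n(\phi_L)+C\gamma$. The Lipschitz property of $G$ gives
$$|R_n'(\phi_L)u^\circ-\langle g,u^\circ\rangle|\le CL^{-2}\|u^\circ\|\le C(\gamma\mathcal E)^{1/2}.$$
Since $J(u)\le CJ(\hat\psi)+C$, these bounds imply
$$\mathcal E\le C\gamma+C|\langle g,u^\circ\rangle|. \tag{16}$$

Partition $[0,1]$ into blocks $I$ with lengths of order $\gamma^{1/4}$. This is possible because $\gamma L^4\ge1$. Let $\mathcal E_I$ be the contribution of $I$ to $\mathcal E$, and set
$$\xi_I=\sup\Big\{\int_Igv:\ \int_I\{v^2+\gamma(v'')^2\}\le1\Big\}.$$
Let $(v_k)$ be an orthonormal basis of $H^2(I)$ for the norm in this display. After rescaling $I$ to unit length, the embedding into $L^2$ has bounded Hilbert–Schmidt norm. Since $\|\Sigma\|\le C$,
$$\mathrm E\xi_I^2=\sum_k\mathrm E\Big(\int_Igv_k\Big)^2\le\frac Cn\sum_k\int_Iv_k^2\le\frac Cn.$$

On a good block, $u^\circ=u$ and $|u|\le1$. Hence $|\int_Igu^\circ|\le\xi_I\mathcal E_I^{1/2}$.

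On a bad block, $\sup_I|u|\ge c$, and this forces $\mathcal E_I\ge c|I|$. Indeed, $u$ is uniformly within $C(\mathcal E_I/|I|)^{1/2}$ of a linear function on $I$. If this distance is small, then $|u|$ is bounded below on a fixed fraction of $I$. By (11), a bad block therefore satisfies $|\int_Igu^\circ|\le o(1)\mathcal E_I$.

Summing over blocks in (16) gives
$$\mathcal E\le C\gamma+C\sum_I\xi_I^2=O_P(\gamma+n^{-1}\gamma^{-1/4}).$$
Since $\gamma\ge n^{-2}$, we have $\mathcal E^4/\gamma=O_P(1)$. Lemma 1(b) gives the same rate for $\|u\|^2$. Finally, $\|\phi_L-\phi\|^2\le C\gamma$ and $\min_\pm\|\hat\psi\pm\phi\|\le2\|b\hat\psi-\phi\|$. $\square$

### S.9 Proof of Theorem 3

Put $\rho=\gamma^{1/5}$ and $\beta=(N-1)\lambda$, so that $h=\eta_*\rho$. The condition $\Theta\to\infty$ implies
$$\rho=o(L/n),\qquad \rho L\to\infty,\qquad L^5/n\to\infty.$$
We work on the events of Lemmas 2–4.

*Step 1: An upper bound for the criterion.* Interpolate $\omega_h''$ linearly at the knots, integrate twice from the right, and normalize. Since $hL\to\infty$, this gives a unit-norm $s\in S_L$ supported in $[0,h+1/L]$, with $J(s)=\{1+o(1)\}\mu h^{-4}$.

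Put $f_K=\tilde\psi+Ks$. By (3), uniformly in $K$,
$$R_n(f_K)-R_n(\tilde\psi)=Q_{\tilde\psi}(f_K)+o(\rho).$$
To evaluate $Q_{\tilde\psi}(f_K)$, consider three cases.

- If $s$ vanishes at all $N$ times, the loss is zero.
- If $s$ is nonzero only at $t_j$, the loss tends to $N^{-1}\sum_{k\ne j}\tilde\psi(t_k)^2$ as $K\to\infty$.
- The remaining designs have probability $O(h^2)$ and bounded loss.

Hence $\limsup_KQ_{\tilde\psi}(f_K)\le\beta h+o(\rho)$. Also, $J(f_K)/\|f_K\|^2\to J(s)$. It follows that
$$F_n(\hat\psi)-R_n(\tilde\psi)\le\{e_*+o(1)\}\rho. \tag{17}$$

*Step 2: The mass concentrates.* By (4) and (17), we have $d_{\tilde\psi}(\hat\psi)\le C\rho$ and $J(\hat\psi)\le C\rho^{-4}$. Choose $f=b\hat\psi$ with $D(f-\tilde\psi)\le C\rho$. Since $\rho=o(L/n)$, Lemma 4 gives $J(f)\ge cL^5/n$. Therefore
$$b^2\ge c\rho^4L^5/n\ge c\,\Theta\to\infty. \tag{18}$$

Let $Y=\{|f-\tilde\psi|<1\}$ and $A=\{|\hat\psi|>1\}$. Then $|Y^c|\le C\rho$, and $|\hat\psi|\le C/|b|$ on $Y$. In particular, $A\subset Y^c$ and
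$$\int_{A^c}\hat\psi^2\le C/b^2+C\rho\to0.$$

*Step 3: The shape.* Suppose $t_j\in A$ and all other times lie in $Y$. Then $\Pi(f_T)=\mathbf e_j\mathbf e_j^\top+O(1/|b|)$. Integrating over these $N$ disjoint events gives
$$Q_{\tilde\psi}(f)\ge\{\beta-o(1)\}|A|.$$
By (3) and (17),
$$\beta|A|+\gamma J(\hat\psi)\le\{e_*+o(1)\}\rho.$$
Set $v_n(z)=\rho^{1/2}\hat\psi(\rho z)$ on $[0,1/\rho]$, and $A_n=A/\rho$. Then $\int(v_n'')^2=\gamma J(\hat\psi)/\rho$, and $|v_n|\le\rho^{1/2}$ outside $A_n$. All hypotheses of Lemma 5 hold, and that lemma gives the stated shape.

*Step 4: The recovered trajectory.* By scale invariance, $\hat x=(f_T^\top y/|f_T|^2)f$. Since $f\to\phi$ in measure, the scalar factor for a new subject converges in probability to $\phi_T^\top y/|\phi_T|^2$. This limit is nonzero almost surely. By (18), $\|f\|=|b|\to\infty$, and so $\|\hat x-x\|\to\infty$ in probability. $\square$

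### S.10 Proof of Theorem 4

Minimizing over the score gives $F_n^*(f)=P_n\ell_f^*$, where
$$\ell_f^*=\frac1N\Big\{|y|^2-\frac{(f_T^\top y)^2}{|f_T|^2+N\gamma J(f)}\Big\}.$$
This is invariant under rescaling of $f$. We may therefore write $f=l+r$ with $l$ linear, where either $r=0$, or $r(0)=r'(0)=0$ and $\gamma J(r)=1$.

In the second case, $\ell_f^*$ is $C|y|^2$-Lipschitz in $f_T$. By (T1), the possible $r$ have sup-norm entropy at most $C\gamma^{-1/4}\varepsilon^{-1/2}$. For each fixed $r$, including $r=0$, the class indexed by $l$ has bounded VC index. The uniform entropy integral is thus $O(\gamma^{-1/8})$. Since $\gamma\ge1/n$, (T2) gives
$$\sup_f|(P_n-P)\ell_f^*|=O_P(n^{-1/2}\gamma^{-1/8})=O_P(\gamma^{3/8}).$$

Put $\zeta(f)=\mathrm E\big[N\gamma J(f)/\{|f_T|^2+N\gamma J(f)\}\big]$. Taking expectations given $T$ shows that
$$P\ell_f^*-\sigma^2(N-1)/N\ge Q_\phi(f)+\sigma^2\zeta(f)/N.$$
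At $f=\phi_L$, the left side is $O(L^{-4}+\gamma)=O(\gamma)$. By Lemma 1(a),
$$d_\phi(\hat\psi)+\zeta(\hat\psi)=O_P(\gamma^{3/8}).$$

Let $f=b\hat\psi$ attain $d_\phi(\hat\psi)$. Then $|f_T|\le C$ on a set of designs of probability at least $1/2$. Hence $\zeta(\hat\psi)=\zeta(f)\ge c\min\{1,\gamma J(f)\}$, which gives $J(f)=O_P(\gamma^{-5/8})$. By Lemma 1(b),
$$\|f-\phi\|^2=O_P(\gamma^{3/8}+\gamma^{7/8})=o_P(1).$$
Normalizing $f$ completes the proof. $\square$
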